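# A Short Proof of the Regret Bound for Kernelized Adversarial Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret guarantees of Neu, Olkhovskaya and Vakili for adversarial contextual bandits with losses in a reproducing kernel Hilbert space. The algorithm, its tuning and both rates are unchanged, including their logarithmic factors. The main step is a one-line recursion for the second moment of the resampling estimator. It replaces the longest calculation of the original analysis, and it controls the loss estimate and the exploration bonus together.

## 1 Introduction

In an adversarial contextual bandit, a learner sees a random context, picks one of $K$ actions, and observes only the loss of that action. The loss function may change arbitrarily over the $T$ rounds. For losses that are linear in the context, Neu and Olkhovskaya (2020) proposed running an online learner at every context, with all learners sharing one loss estimator built by geometric resampling. Neu, Olkhovskaya and Vakili (2024), henceforth NOV, extended this scheme to losses in a reproducing kernel Hilbert space (RKHS). Their main theorem bounds the regret of their algorithm, KernelFTRL, by $\widetilde O(KT^{\frac12(1+\frac1c)})$ under polynomial eigendecay with exponent $c$, and by $\widetilde O(K\sqrt T)$ under exponential eigendecay.

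To our knowledge, theirs is the only existing proof of this theorem. Iwazaki (2026) and Zhang et al. (2026) obtain similar rates in $T$ for kernel bandits without contexts, using a different algorithm that inverts a regularized covariance operator. Wei (2026, Theorem 12) bounds the bias and second moment of geometric resampling in finite dimension under forced exploration, and we claim no priority for finite-dimensional bounds of that kind.

The difficult step in NOV's analysis is the second moment of the resampling operator, which is a sum of products of random operators. They apply the Araki–Lieb–Thirring inequality, expand the square into a double sum, and regroup the products. We never expand the square. Removing the first factor from every product leaves a shorter sum of the same form, so the second moment obeys a linear recursion, and its trace telescopes. We also smooth the comparator before introducing the estimates, so that the bias has to be handled only once. The whole proof consists of three short lemmas and invokes no outside result.

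Several ingredients are borrowed. The ghost context is from Neu and Olkhovskaya (2020), and our bias and effective-dimension bounds are condensed forms of NOV's arguments. The log-barrier inequality is Lemma 3.1 of Dai et al. (2023), for which we include a proof. Unrolling a covariance recursion and taking traces is a standard technique for least-squares stochastic gradient descent (Défossez and Bach, 2015; Jain et al., 2017; Zou et al., 2021). Our contribution is to show that it supplies every second-moment bound that KernelFTRL needs.

Sections 2 and 3 recall the setting, the algorithm and the theorem. Section 4 contains the entire proof, and Section 5 compares it with the original.

**Notation.** We write $e_j$ for the canonical basis of $\ell_2$, and $v\otimes w$ for the operator $u\mapsto v\langle w,u\rangle$. The adjoint of $S$ is $S^*$, and $\preceq$ is the positive semidefinite order. The simplex over $[K]$ is $\Delta_K$.

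## 2 Preliminaries

### 2.1 Adversarial contextual bandits

In each round $t=1,\dots,T$, where $T\ge2$:

1. The adversary selects a loss function $\ell_t$ on $\mathcal X\times[K]$, possibly depending on the past.
2. A fresh context $X_t\sim\mathcal D$ is shown to the learner.
3. The learner plays $A_t\in[K]$ and observes $\ell_t(X_t,A_t)$.

The learner can draw additional samples from $\mathcal D$. Its regret against all measurable policies $\pi:\mathcal X\to[K]$ is
$$
R_T=\sup_\pi\ \mathbb E\sum_{t=1}^T\bigl(\ell_t(X_t,A_t)-\ell_t(X_t,\pi(X_t))\bigr).
$$
We write $\mathbb E_t$ for expectation given $\ell_t$ and everything that happened before round $t$.

### 2.2 RKHS loss functions

Let $\kappa(x,x')=\sum_{j\ge1}\mu_j\psi_j(x)\psi_j(x')$ be the Mercer expansion of the kernel, and let $\varphi(x)=(\sqrt{\mu_j}\,\psi_j(x))_{j\ge1}$. As in NOV, we assume
$$
\ell_t(x,a)=\langle f_{t,a},\varphi(x)\rangle,\qquad \|f_{t,a}\|\le1,\qquad \|\varphi(x)\|\le1,\qquad |\psi_j(x)|\le1 .
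$$
In particular, $|\ell_t|\le1$. NOV invoke the last condition in their Appendix B.2 without listing it among their assumptions. Appendix A below shows that the theorem fails if it is simply dropped.

## 3 Algorithm and main result

KernelFTRL has parameters $\eta,\beta>0$ and $M\ge1$. It uses the log-barrier $\Psi(p)=\sum_a\ln(1/p_a)$, and round $t$ proceeds as follows.

1. Draw $A_t\sim\pi_t(\cdot|X_t)$, where
$$
\pi_t(\cdot|x)=\operatorname*{arg\,min}_{p\in\Delta_K}\Bigl\{\Psi(p)+\eta\sum_{\tau<t}\langle p,\widehat\ell_\tau(x,\cdot)\rangle\Bigr\}.
$$
2. Independently for $k=1,\dots,M$, draw $X(k)\sim\mathcal D$ and $A(k)\sim\pi_t(\cdot|X(k))$. For each action $a$, set
$$
G_{k,a}=I-\mathbb I_{\{A(k)=a\}}\,\varphi(X(k))\otimes\varphi(X(k)),\qquad S_{t,a}=I+\sum_{k=1}^M G_{1,a}\cdots G_{k,a}.
$$
3. Define the loss estimate
$$
\widehat\ell_t(x,a)=\langle\varphi(x),S_{t,a}\varphi(X_t)\rangle\,\ell_t(X_t,A_t)\,\mathbb I_{\{A_t=a\}}-\beta\langle\varphi(x),S_{t,a}\varphi(x)\rangle .
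$$

The subtracted term is the exploration bonus, in the form used in NOV's analysis. The bonus in their pseudocode differs by $(1-\beta)\kappa(x,x)$. This difference does not depend on $a$, so both forms give the same policies.

**Theorem 1 (NOV).** *Run KernelFTRL with $M=T$.*

*(i) If $\mu_j\le gj^{-c}$ with $c>1$, and $\eta=\beta=T^{-\frac12(1+\frac1c)}\sqrt{(c-1)\ln T/g}$, then*
$$
R_T=O\Bigl(KT^{\frac12(1+\frac1c)}\sqrt{(g/(c-1))\ln T}\Bigr).
$$

*(ii) If $\mu_j\le ge^{-cj}$ with $c>0$, and $\eta=\beta=\sqrt{c\ln T/(gT)}$, then*
$$
R_T=O\Bigl(K\sqrt{(g/c)\,T(\ln T)^3}\Bigr).
$$

As in NOV, $g$ and $c$ are fixed constants. Fully explicit bounds, valid for every $T\ge2$, are given in (6) and (7).

## 4 Analysis

Put $N=M+1$. The spectrum enters the proof only through
$$
d=\sum_j\min\{1,N\mu_j\}\qquad\text{and}\qquad s=\sum_j\sqrt{\mu_j},
$$
where $s$ may be infinite. Let $X_0\sim\mathcal D$ be a ghost context, independent of the whole interaction.

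To study the estimator, fix $t$ and $a$, drop these indices, and draw $A_0\sim\pi_t(\cdot|X_0)$. Under $\mathbb E_t$, the objects
$$
z=\mathbb I_{\{A_t=a\}}\varphi(X_t),\qquad z_0=\mathbb I_{\{A_0=a\}}\varphi(X_0),\qquad G_1,\dots,G_M
$$
are independent, and $z_0$ has the same law as $z$. Let $\Sigma=\mathbb E_t[z\otimes z]$. The $G_k$ are identically distributed, with $0\preceq G_k\preceq I$ and $\mathbb E_tG_k=I-\Sigma$. For $0\le n\le N$, define
$$
S_n=\sum_{k=0}^{n-1}G_1\cdots G_k,\qquad P_n=\mathbb E_tS_n=\sum_{k=0}^{n-1}(I-\Sigma)^k,\qquad H_n=P_n\Sigma=I-(I-\Sigma)^n .
$$
Here $S_0=0$ and $S_1=I$. We omit the subscript when $n=N$, so that $S=S_{t,a}$.

Since $0\preceq\Sigma\preceq I$, we have $0\preceq H_n\preceq H\preceq I$ and $H\preceq N\Sigma$. Moreover, $\langle e_j,\Sigma e_j\rangle\le\mu_j$ because $|\psi_j|\le1$. Summing the diagonal entries of $H$ therefore gives
$$
\operatorname{tr}H\le d. \tag{1}
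$$

### 4.1 The bias of the loss estimator

Let $\bar b_t(x,a)=\beta\langle\varphi(x),P\varphi(x)\rangle$ be the mean bonus, and let $\delta=1/(4\beta N)$.

**Lemma 2.** *For all $t,x,a$,*
$$
-\delta\le\ell_t(x,a)-\mathbb E_t\widehat\ell_t(x,a)\le2\bar b_t(x,a)+\delta,
\qquad\text{and}\qquad
\mathbb E_t\bigl[\pi_t(a|X_0)\bar b_t(X_0,a)\bigr]\le\beta d .
$$

*Proof.* Write $v=\varphi(x)$. Since $z\,\ell_t(X_t,A_t)=(z\otimes z)f$, independence gives
$$
\ell_t(x,a)-\mathbb E_t\widehat\ell_t(x,a)=\langle v,(I-H)f\rangle+\bar b_t(x,a).
$$
Each of the $N$ terms of $P$ dominates $(I-\Sigma)^{2N}$. Hence
$$
|\langle v,(I-H)f\rangle|\le\|(I-\Sigma)^Nv\|\le\sqrt{\langle v,Pv\rangle/N}\le\bar b_t(x,a)+\delta,
$$
where the last step is the AM–GM inequality. This proves the first claim. The expectation in the second claim equals $\beta\,\mathbb E_t\langle z_0,Pz_0\rangle=\beta\operatorname{tr}H$, so (1) applies. ∎

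### 4.2 Bounding the auxiliary regret

At a fixed context, the algorithm is follow-the-regularized-leader on the estimated losses. Its regret there satisfies the following bound, whatever the size or sign of the estimates.

**Lemma 3.** *Let $y_1,\dots,y_T\in\mathbb R^K$, and let $p_t$ minimize $F_t(p)=\Psi(p)+\eta\sum_{\tau<t}\langle p,y_\tau\rangle$ over $\Delta_K$. For every $u\in\Delta_K$ with positive entries,*
$$
\sum_{t=1}^T\langle p_t-u,y_t\rangle\le\frac{\Psi(u)-\Psi(p_1)}\eta+\eta\sum_{t=1}^T\sum_ap_{t,a}y_{t,a}^2 .
$$

*Proof.* Sum the inequalities $\eta\langle p_{t+1},y_t\rangle\le F_{t+1}(p_{t+1})-F_t(p_t)$ and use $F_{T+1}(p_{T+1})\le F_{T+1}(u)$. This gives the usual be-the-leader bound
$$
\eta\sum_t\langle p_{t+1}-u,y_t\rangle\le\Psi(u)-\Psi(p_1).
$$
It remains to bound $r=\langle p-q,y\rangle$ for $(p,q,y)=(p_t,p_{t+1},y_t)$. Both minimizers are interior, so $1/q_a-1/p_a=\eta y_a+\lambda$ for some $\lambda$ that does not depend on $a$. Multiplying by $p_a-q_a$ and summing gives $\sum_a(p_a-q_a)^2/(p_aq_a)=\eta r$. Thus $r\ge0$, and Cauchy–Schwarz yields $r^2\le\eta r\sum_ap_aq_ay_a^2$. Since $q_a\le1$, we get $r\le\eta\sum_ap_ay_a^2$. ∎

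The next lemma is the main step.

**Lemma 4.** *For all $t,a$,*
$$
\mathbb E_t\bigl[\pi_t(a|X_0)\,\widehat\ell_t(X_0,a)^2\bigr]\le4d+4\beta^2N\min\{d,s^2\}.
$$

*Proof.* Define
$$
Q_n=\mathbb E_t[S_nz\otimes S_nz]=\mathbb E_t[S_n\Sigma S_n^*],\qquad \mathcal T(Y)=\mathbb E_t[G_1YG_1].
$$
The map $\mathcal T$ is linear and preserves $\preceq$.

For $1\le n\le N$, we have $S_n-I=G_1S'_{n-1}$, where $S'_{n-1}$ is the copy of $S_{n-1}$ built from $G_2,G_3,\dots$. This copy is independent of $G_1$. Computing $\mathbb E_t[(S_n-I)\Sigma(S_n-I)^*]$ from each side of the identity gives
$$
Q_n-2H_n+\Sigma=\mathcal T(Q_{n-1}). \tag{2}
$$
Thus $Q_n\preceq2H+\mathcal T(Q_{n-1})$. As $Q_0=0$, it follows that
$$
Q:=Q_N\preceq2\sum_{k=0}^{N-1}Y_k,\qquad\text{where }Y_k=\mathcal T^k(H).
$$
Now $\mathcal T(I)=\mathbb E_tG_1^2\preceq\mathbb E_tG_1=I-\Sigma$. Hence $0\preceq Y_k\preceq I$ by induction, and
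$$
\operatorname{tr}Y_{k+1}=\operatorname{tr}\bigl(Y_k\,\mathbb E_tG_1^2\bigr)\le\operatorname{tr}Y_k-\operatorname{tr}(\Sigma Y_k).
$$
By telescoping and (1), both $\sum_k\operatorname{tr}(\Sigma Y_k)$ and each $\operatorname{tr}Y_k$ are at most $d$. Therefore
$$
\operatorname{tr}(\Sigma Q)\le2d,\qquad\operatorname{tr}Q\le2Nd,\qquad Q\preceq2NI. \tag{3}
$$

The quantity in the lemma is the second moment of
$$
\mathbb I_{\{A_0=a\}}\widehat\ell_t(X_0,a)=\langle z_0,Sz\rangle\,\ell_t(X_t,A_t)-\beta\langle z_0,Sz_0\rangle .
$$
Since $\mathbb E_t\langle z_0,Sz\rangle^2=\operatorname{tr}(\Sigma Q)$ and $(z_0,S)$ has the same law as $(z,S)$, this second moment is at most $4d+2\beta^2\,\mathbb E_t\langle z,Sz\rangle^2$. Finally, $\|z\|\le1$ and $|\langle e_j,z\rangle|\le\sqrt{\mu_j}$, so Cauchy–Schwarz gives
$$
\langle z,Sz\rangle^2\le\|Sz\|^2
\qquad\text{and, if } s<\infty,\qquad
\langle z,Sz\rangle^2\le s\sum_j\sqrt{\mu_j}\,\langle e_j,Sz\rangle^2 .
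$$
By (3), the two right-hand sides have expectations at most $2Nd$ and $2Ns^2$, respectively. ∎

### 4.3 The proof of Theorem 1

Fix a policy $\pi$ and smooth it to
$$
u(a|x)=\Bigl(1-\frac1T\Bigr)\mathbb I_{\{\pi(x)=a\}}+\frac1{KT}.
$$
This changes its total loss by at most $2$. Since $\pi_1$ is uniform, we also have $\Psi(u(\cdot|x))-\Psi(\pi_1(\cdot|x))\le K\ln T$.

Under $\mathbb E_t$, the functions $\pi_t$ and $\ell_t$ are fixed, so $X_0$ can replace $X_t$ in the expected regret of round $t$. With all functions evaluated at $X_0$, the regret against $\pi$ is therefore at most
$$
\begin{aligned}
2+\mathbb E\sum_t\langle\pi_t-u,\ell_t\rangle
&\le2+2\delta T+2\beta KTd+\mathbb E\sum_t\langle\pi_t-u,\widehat\ell_t\rangle\\
&\le2+2\delta T+2\beta KTd+\frac{K\ln T}\eta+4\eta KT\bigl(d+\beta^2N\min\{d,s^2\}\bigr).
\end{aligned} \tag{4}
$$
The first step is Lemma 2. The second is Lemma 3 at the context $X_0$, followed by Lemma 4.

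Now take $\beta=\eta$ and $N=T+1\le2T$. Then $2\delta T\le1/(2\eta)\le K\ln T/\eta$, and (4) gives
$$
R_T\le2+\frac{K\ln T}{\eta}\left[2+\frac{\eta^2T}{\ln T}\Bigl(6d+8\eta^2T\min\{d,s^2\}\Bigr)\right]. \tag{5}
$$
In both cases below we use $d\le m+2T\sum_{j>m}\mu_j$ and bound the series by integrals.

*Polynomial decay.* Let $\gamma=g/(c-1)$, so that $\eta^2T=T^{-1/c}\ln T/\gamma$. The choice $m=\lceil T^{1/c}\rceil$ gives $d\le m+2T\gamma m^{1-c}\le2(1+\gamma)T^{1/c}$. Bounding the minimum in (5) by $d$, we obtain
$$
R_T\le2+\Bigl[2+\bigl(1+\tfrac1\gamma\bigr)\bigl(12+16\eta^2T\bigr)\Bigr]\,KT^{\frac12(1+\frac1c)}\sqrt{\gamma\ln T}. \tag{6}
$$
Since $\eta^2T\to0$, this proves (i).

*Exponential decay.* Here $\eta^2T=c\ln T/g$. The choice $m=\lceil(\ln T)/c\rceil$ gives $d\le1+(\ln T+2g)/c$. Also $s\le2\sqrt g/c$, so $\eta^2Ts^2\le4(\ln T)/c$. Bounding the minimum in (5) by $s^2$, we obtain
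$$
R_T\le2+\Bigl[14+\frac{6c+38\ln T}{g}\Bigr]\,K\sqrt{(g/c)\,T\ln T}. \tag{7}
$$
This proves (ii). ∎

## 5 Discussion

Besides shortening the proof, recursion (2) avoids three difficulties in the arXiv version of NOV.

- Their Appendix B.4 regroups the products as though the $G_k$ commuted, and treats $S$ as self-adjoint. Neither property holds in general, and (2) uses neither.
- Their Section 4.2 bounds the squared bonus by a multiple of the bonus. This presupposes that the random bonus is nonnegative. Lemma 4 needs no sign condition.
- Under exponential decay, the factor $\beta^2M$ in their final inequality has order $\ln T$. Substituting the stated parameters there gives $(\ln T)^{5/2}$. The bound $Q\preceq2NI$ in (3) recovers the stated $(\ln T)^{3/2}$.

The condition on the eigenfunctions can be relaxed. A uniform bound $|\psi_j|\le B$ only replaces $\mu_j$ by $B^2\mu_j$ in $d$ and $s$. Moreover, the pointwise bound is needed only for the estimate involving $s$. Part (i) therefore holds whenever $\mathbb E\,\psi_j(X_0)^2\le1$ for all $j$, as is the case for the Mercer expansion with respect to $\mathcal D$. Under this weaker condition and exponential decay, the choice $\eta=\beta=T^{-1/2}$ in (5), with the minimum replaced by $d$, gives $R_T=O(K\sqrt T\ln T)$.

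Since the algorithm is unchanged, our analysis does not address NOV's questions about the linear dependence on $K$ and the computational cost.

## Appendix A. The condition on the eigenfunctions

This appendix is not used in the proof. It shows that eigendecay with respect to Lebesgue measure, with no condition on the eigenfunctions, does not imply Theorem 1.

On $\mathcal X=[0,1]$, let $\phi_0\equiv1/2$. For $j\ge1$, let the $\phi_j$ be continuous functions with integral zero, supported on disjoint intervals of length $e^{-j}$, with $\max|\phi_j|=\phi_j(x_j)=j^{-1/4}/2$. The kernel $\kappa(x,x')=\sum_{j\ge0}\phi_j(x)\phi_j(x')$ is continuous and satisfies $\kappa(x,x)\le1/2$. Its Mercer eigenvalues are the numbers $\int\phi_j^2\le e^{-j}/4$ for $j\ge0$, so it has exponential decay with $g=c=1$.

For even $k$, set $n=k^4$, $\epsilon=1/(4k^3)$, $T=k^7/4$ and $K=2$. Let $\mathcal D$ be uniform on $x_1,\dots,x_n$. Draw independent uniform signs $\sigma_j$ and independent $U_t$ uniform on $[1/8,3/8]$, and put
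$$
\ell_t(\cdot,1)=\frac14,\qquad\ell_t(\cdot,2)=U_t+\epsilon\sum_{j=1}^n\sigma_j\frac{\phi_j}{\phi_j(x_j)} .
$$
These losses lie in $[0,1]$. Their squared RKHS norms are at most $9/16+4k^2n\epsilon^2=13/16$.

An observation of action 2 at $x_j$ has the same density on $J=[1/8+\epsilon,\,3/8-\epsilon]$ under both values of $\sigma_j$, and it falls outside $J$ with probability $8\epsilon$. So in each round, with probability at least $1-8\epsilon T/n=1/2$, no earlier observation at the current context has fallen outside $J$. In that case the sign of this context is still uniform given the learner's observations, and the learner picks the worse action with probability $1/2$. For some fixed choice of signs, any given learner therefore has $R_T\ge T\epsilon/4=\Omega(T^{4/7})$, which exceeds the rate in Theorem 1(ii).
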